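# Undecidability and Transfinite Iteration in the Strengthening of Gossip Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic gossip, agents exchange secrets and telephone numbers in one-to-one calls. A protocol that sometimes fails may be strengthened by forbidding calls, provided that the result is symmetric and that every caller knows what she may do. We ask whether this can be automated. We use the protocol language of van Ditmarsch, Gattinger, Kuijer and Pardo, with a global clock and common knowledge of the initial network. For networks without symmetry, it is decidable whether a protocol has a strengthening that always terminates successfully. We show that this is undecidable for networks whose only symmetry exchanges two agents, even if the call conditions contain no modalities. We also determine how long the four strengthening procedures of these authors can be iterated. Soft look-ahead stops after one round. The two one-step procedures stop after at most $\omega$ rounds, and their limits can be $\Pi^0_1$-complete. Hard look-ahead stops after at most $\omega_1^{\mathrm{CK}}$ rounds. One protocol without modalities, on one finite network, needs all of these rounds and has a $\Sigma^1_1$-complete fixpoint.

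## 1 Introduction

In the *gossip problem* every agent starts with a secret, and two agents who speak on the telephone tell each other all the secrets they have. The aim is to make everybody an *expert*, someone who knows all secrets. In *dynamic* gossip the agents also pass on telephone numbers, so the network grows while it is being used [7]. A protocol says which calls are permitted. Under "Learn New Secrets" ($\mathit{LNS}$), for instance, you may call anyone whose number you have and whose secret you lack.

Often some executions of a protocol succeed while others get stuck. Van Ditmarsch, Gattinger, Kuijer and Pardo [8] proposed to repair such a protocol by *strengthening* it, that is, by forbidding some of its calls. The result must be *symmetric*, so that it makes no use of the names of the agents, and *epistemic*, so that a caller knows whether her call is permitted. They introduced four strengthening procedures and studied their iteration. They also found a network on which $\mathit{LNS}$ can succeed but cannot be repaired.

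Here we ask an algorithmic question: *can one tell whether a given protocol can be repaired, and can one compute the result of iterated strengthening?* For $\mathit{LNS}$ both can be done by exhaustive search, since it has finitely many executions. There is reason to expect a positive answer for other protocols too. The distribution of secrets changes fewer than $n^2$ times among $n$ agents, and no environment supplies inputs. Moreover, whoever strengthens a protocol may remove its nondeterminism, except where symmetry and ignorance prevent this. The answer is nevertheless negative.

A small example shows how nondeterminism can be impossible to remove. Agent $u$ may repeat an idle call until she quits or somebody else moves. Agents $v$ and $v'$ each have one call to make. There are three situations: only $u$ takes part, only $v$ and $v'$ do, or all three do. A participant knows only that she herself takes part.

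Since $u$ may be alone, she must be prepared to idle until some deadline. Since $u$ may be absent, one of the others, say $v$, must be prepared to call at once. If $v$ does so, only $v'$ can continue, so $v'$ must be prepared to call after one tick. But that tick could have been an idle call. Hence $v$ must be prepared to call after two ticks, and so on. Every strengthening that never gets stuck therefore allows $u$ to be interrupted at *every* time before her deadline. In effect the scheduler chooses a number, and two such numbers give a cell in a grid.

We obtain two main results. Both assume, as [8] does, a global clock and common knowledge of the initial network.

- Whether a protocol has a strengthening that always terminates successfully on a given network is decidable if the network has no symmetry. It is undecidable for networks whose only symmetry exchanges two agents (Theorem 16). So no computable procedure repairs every protocol that can be repaired.
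- Over all protocols in the language of [8], the optimal bounds on the number of rounds of the four procedures are $1$, $\omega$, $\omega$ and the least non-computable ordinal $\omega_1^{\mathrm{CK}}$. We also determine the complexity of the fixpoints (Theorem 10).

The second result settles two questions from [8, Sections 3.4 and 3.5]. Soft look-ahead always yields a fixpoint of soft one-step strengthening, and the limit of the finite iterations of hard look-ahead need not be a fixpoint.

The protocols in our lower bounds are built for the purpose and involve many agents. Their call conditions contain no modalities, but they do mention what agents other than the caller hold.

Section 2 recalls the framework. Section 3 gives a way to build symmetric epistemic protocols. We apply it to iterated strengthening in Section 4 and to the existence of strengthenings in Section 5. Section 6 discusses related work.

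## 2 Gossip Protocols and their Strengthenings

The framework is that of [8]. We phrase it in terms of views, which unfold the inductively defined epistemic relations used there.

### 2.1 Gossip Graphs, Views and Trees

**Definition 1 (Gossip Graph; Call).** A *gossip graph* $G=(A,N,S)$ consists of a finite set of agents $A$ and reflexive relations $S\subseteq N$ on $A$. Agent $a$ knows the numbers of the agents in $N_a$ and the secrets of those in $S_a$. The graph is *initial* if $S$ is the identity. For $a\ne b$, the call $ab$ is *possible* if $b\in N_a$. It gives both agents the sets $N_a\cup N_b$ and $S_a\cup S_b$. We write $G^\sigma$ for the result of a sequence $\sigma$ of possible calls, and $\epsilon$ for the empty sequence.

**Definition 2 (View; Tree).** The *view* of agent $a$ on $\sigma$ is a word with one letter for each call. If $a$ is not in the call, the letter is a blank. Otherwise it records the call, and the numbers and secrets that the other participant had just before it.

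A *tree* on an initial graph $G$ is a non-empty prefix-closed set $T$ of possible call sequences. It *permits* $ab$ at $\sigma$ if $\sigma;ab\in T$. It is *epistemic* if, for every agent $a$, it permits the same calls by $a$ at any two of its sequences on which $a$ has the same view. It is *symmetric* if it is invariant under the automorphisms of $G$.

**Definition 3 (Success).** A sequence of $T$ is *terminal* if $T$ permits no call at it. A terminal sequence is *successful* if it makes all agents experts, and a *dead end* otherwise. A sequence is *hopeful* if it is a prefix of a successful sequence.

The tree is *weakly successful* if it has a successful sequence, and *strongly successful* if it has no dead end. It is *correct* if it is strongly successful and finite.

Strong success, as defined in [8], does not rule out infinite runs, whereas correctness does. We will treat both notions.

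### 2.2 Semantic and Syntactic Protocols

A *semantic protocol* $P$ assigns an epistemic tree $P(G)$ to each initial graph on $A$, such that $P(J(G))=J(P(G))$ for all permutations $J$ of $A$. A protocol $Q$ is a *strengthening* of $P$ if $Q(G)\subseteq P(G)$ for all $G$.

On a given graph $G$, the trees of strengthenings of $P$ are exactly the symmetric epistemic subtrees of $P(G)$. Indeed, such a subtree can be copied to all graphs isomorphic to $G$, and we can use $\{\epsilon\}$ on the others.

**Definition 4 (Language; Syntactic Protocol).** Formulas and programs are given by
$$\varphi::=\top\mid N_ab\mid S_ab\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a^P\varphi\mid[\pi]\varphi,\qquad \pi::={?\varphi}\mid ab\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*.$$
Here $P$ is a *syntactic protocol*: a family of previously constructed formulas $P_{ab}$, for $a\neq b$. Its tree $P(G)$ permits $ab$ at $\sigma\in P(G)$ iff $G,\sigma\models N_ab\wedge P_{ab}$.

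Atoms are evaluated in $G^\sigma$. Programs are read as in dynamic logic, where $ab$ appends that call if it is possible. Finally, $G,\sigma\models K_a^P\varphi$ iff either $\sigma\notin P(G)$, or $\varphi$ holds at all $\tau\in P(G)$ on which $a$ has the same view as on $\sigma$.

We require that $J(P_{ab})=P_{J(a)J(b)}$ for every permutation $J$, and that $P_{ab}\to K_a^PP_{ab}$ is valid. Conjunctions and disjunctions over sets are regarded as unordered. A syntactic protocol is *propositional* if its conditions are Boolean combinations of atoms. A *syntactic strengthening* of $P$ is a syntactic protocol $Q$ for which all $Q_{ab}\to P_{ab}$ are valid.

The next lemma uses a standard automata argument for synchronous perfect recall; compare [12].

**Lemma 5.** *Given $\varphi$ and $G$, one can compute a finite automaton for $\{\sigma\mid G,\sigma\models\varphi\}$. The same holds for $P(G)$ if $P$ is syntactic. In particular, it is decidable whether $P(G)$ is strongly successful and whether it is correct.*

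*Proof.* We use induction on formulas. An automaton can keep track of $G^\sigma$, which handles atoms, and Boolean operations are immediate. Automata for the conditions $P_{ab}$ give one for $P(G)$. An automaton for $\neg K_a^P\varphi$ reads $\sigma$ and guesses $\tau$ call by call. It checks that the views agree, that both sequences lie in $P(G)$, and that $\varphi$ fails at $\tau$.

For $[\pi]\varphi$, take one deterministic automaton that tracks the graph, the truth of $\varphi$, and the truth of all tests in $\pi$. Every subprogram of $\pi$ induces a relation on its states, computed by composition, union and reflexive transitive closure. So the state determines the truth of $[\pi]\varphi$. ∎

### 2.3 Strengthening Procedures

A sequence $\sigma;ab$ is an *occurrence* of the *move* that consists of the call $ab$ and the view of $a$ on $\sigma$. An epistemic strengthening has to treat all remaining occurrences of a move alike.

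**Definition 6 (Look-Ahead and One-Step Strengthening).** Let $T$ be an epistemic tree. A move that occurs in $T$ is *banned*

- by *hard look-ahead* $\blacksquare$ if some occurrence in $T$ is not hopeful;
- by *soft look-ahead* $\blacklozenge$ if no occurrence in $T$ is hopeful;
- by *hard one-step strengthening* $\square$ if some occurrence in $T$ is a dead end;
- by *soft one-step strengthening* $\lozenge$ if all occurrences in $T$ are dead ends.

For each of these procedures $\heartsuit$, the tree $T^\heartsuit$ consists of the sequences of $T$ in which no banned move is made.

For $T=P(G)$ this is the tree of the syntactic protocol $P^\heartsuit$ of [8]. For example, the condition $P^\blacksquare_{ab}$ is $P_{ab}\wedge K_a^P[ab]\langle P\rangle\mathit{Ex}$, where $\langle P\rangle\mathit{Ex}$ says that $P$ can terminate with everybody an expert.

**Definition 7 (Iteration).** Let $T^{\heartsuit0}=T$ and $T^{\heartsuit(\alpha+1)}=(T^{\heartsuit\alpha})^\heartsuit$, and take intersections at limit ordinals. The *closure ordinal* is the least $\alpha$ with $T^{\heartsuit(\alpha+1)}=T^{\heartsuit\alpha}$. We call the tree at that stage the *fixpoint*.

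All stages are symmetric and epistemic if $T$ is. Stage $\omega$ is the *limit* $P^{\heartsuit*}$ of [8]. For $\square$ and $\lozenge$ it is called hard and soft *uniform backward induction*.

## 3 From Plans to Propositional Protocols

We would like to give agents individual roles, and simply to declare which sequences count as successes. In this section we show that both are harmless.

Let $X$ be a finite set of agents with a distinguished *conductor* $c$. Let $G_0$ be the initial graph on $X$ in which $c$ knows all numbers and the others know only their own. Let $\Gamma$ be either the trivial group or the group generated by exchanging two agents $g,g'\neq c$.

**Definition 8 (Plan).** A *plan* is a tree $T$ on $G_0$ with a set of terminal sequences, called *accepted*, such that:

- **(P1)** $T$ and the set of accepted sequences are invariant under $\Gamma$.
- **(P2)** For $\sigma\in T$, the graph $G_0^\sigma$ determines the calls permitted at $\sigma$ and whether $\sigma$ is accepted.
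- **(P3)** $T$ is epistemic, and the view of $c$ on $\sigma\in T$ determines whether $\sigma$ is accepted.
- **(P4)** An agent $a\ne c$ is never permitted to call when her view consists of her view on an accepted sequence, followed by one or more blanks.

By (P2), a plan is given by a finite table.

**Lemma 9.** *From a plan $T$ one can compute a propositional protocol $P$ and an initial graph $G$ with automorphism group $\Gamma$, on a larger set of agents that includes a new agent $w$, with the following properties.*

1. *$P(G)$ consists of the* main *sequences, namely $\epsilon$ and the copies $cw;\sigma$ of all $\sigma\in T$, and of* closing *sequences. Each closing sequence properly extends the copy of an accepted sequence by calls of $c$. Every such copy has a finite, non-zero number of closing extensions.*
2. *All closing sequences are hopeful. A sequence of $P(G)$ makes everybody an expert iff it is a terminal closing sequence.*
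3. *An agent of $X$ has the same view on two sequences of $T$ iff she has the same view on their copies.*

*Proof.* Let $X_1=\{c\},X_2,\dots,X_h$ be the orbits of $\Gamma$. Obtain $A$ by adding $w$ and *tags* $y_1,\dots,y_h$ to $X$. In $G$, agent $c$ knows all numbers, and $y_i$ knows those of $\{y_i\}\cup X_1\cup\dots\cup X_i$. Everybody else knows only her own.

Let $U$ be the tree consisting of the main sequences and the following continuations of accepted ones. First $c$ calls $y_1$. Then, until he is an expert, he may call any agent whose secret he lacks. Next he may call any non-expert other than $w$. When none is left, he calls $w$. This tree satisfies (1) and (2).

Tags never call, so every caller other than $c$ has been in an earlier call. By induction, whoever has been in a call knows all numbers and the secrets of $c$ and $w$. Similarly, in $T$, whoever has been in a call knows all numbers of $X$. Passing to copies thus only adds the new numbers and the secret of $w$ to what these agents and $c$ hold. This gives (3).

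*The tree $U$ is epistemic.* Among main sequences this follows from (3) and (P3). The conductor knows whether he has called $y_1$. From then on he knows who is an expert, because the others become experts only in calls with him. Now suppose that $a\in X\setminus\{c\}$ has the same view on a closing sequence and on a main sequence. She has not seen the secret of $y_1$, so she has not been in a closing call. By (P4) she may call at neither sequence.

*Isomorphisms preserve permitted calls.* We claim that for all $\sigma,\tau\in U$ and all permutations $J$ of $A$:
$$\text{if } J(G^\sigma)=G^\tau,\text{ then }\ \sigma;ab\in U\iff\tau;J(a)J(b)\in U.\tag{$*$}$$
The agents who know more than one number but not all numbers are exactly the tags that have not been called. So $\sigma$ and $\tau$ are both main or both closing.

Suppose they are main. Different tags know different amounts of numbers, so $J$ fixes every tag. It therefore preserves every $X_i$ and fixes $w$. Hence $J\in\Gamma$, and $(*)$ follows from (P1) and (P2). The case $\sigma=\tau=\epsilon$ shows that $G$ has automorphism group $\Gamma$.

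Suppose they are closing. If everybody is an expert, then no call is permitted at either. Otherwise $w$ is the only agent who knows exactly two secrets, and these are the secrets of $w$ and $c$. So $J$ fixes $w$ and $c$. The closing rule mentions only these two agents and the current graph, which proves $(*)$.

*The protocol.* For a gossip graph $H$, let $\chi(H)$ be the conjunction of all literals true in $H$. Define the finite disjunction
$$P_{ab}:=\bigvee\{\chi(J(G^\sigma))\mid J\text{ a permutation of }A,\ \ \sigma;a'b'\in U,\ \ J(a')=a,\ J(b')=b\}.$$
These conditions are symmetric by construction. By $(*)$ we have $P(J(G))=J(U)$ for all $J$. On an initial graph not isomorphic to $G$, no condition holds at $\epsilon$, so the tree is $\{\epsilon\}$. All these trees are epistemic, and $P_{ab}$ implies $N_ab$. Hence $P_{ab}\to K_a^PP_{ab}$ holds on them. Outside them it holds vacuously. ∎

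From now on we identify a sequence of a plan with its copy.

Our plans share some conventions. Among the agents there are *workers* and finitely many *fresh agents* $f_0,f_1,\dots$. Every plan starts with the *opening*, in which $c$ calls all workers in a fixed order and then calls $f_0$. After this, the workers know all numbers.

To *fetch* means that $c$ calls the next fresh agent. A *bell* is a worker who never calls. To *wait $d$* means that $c$ calls $d$ bells in a fixed order, where these bells are used nowhere else in the description of the plan. Calling a bell teaches $c$ nothing. The first such call after the opening does change the graph, since the bell learns $f_0$. In this way the conductor can record his progress without revealing it in later calls.

## 4 Limits and Fixpoints of Iterated Strengthening

We regard trees as sets of natural numbers by coding call sequences. Completeness refers to many-one reductions.

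**Theorem 10.** *Let $P$ be a syntactic protocol, $G$ an initial graph, and $T=P(G)$.*

1. *For $\blacklozenge$ the closure ordinal is at most $1$. Moreover, $(T^\blacklozenge)^\lozenge=T^\blacklozenge$.*
2. *For $\square$ and $\lozenge$ the closure ordinal is at most $\omega$ and the fixpoint is $\Pi^0_1$. For each of the two, there are a propositional $P$ and a graph $G$ with closure ordinal $\omega$ and a $\Pi^0_1$-complete fixpoint.*
3. *For $\blacksquare$ the closure ordinal is at most $\omega_1^{\mathrm{CK}}$ and the fixpoint is $\Sigma^1_1$. There are a propositional $P$ and a graph $G$ with closure ordinal $\omega_1^{\mathrm{CK}}$ and a $\Sigma^1_1$-complete fixpoint.*

When the procedure is clear, we write $T_\alpha$ for $T^{\heartsuit\alpha}$.

### 4.1 Upper Bounds

*Soft look-ahead.* No move with a hopeful occurrence is banned. So every successful sequence of $T$ survives, and it remains terminal. All hopeful sequences of $T$ are therefore hopeful in $T^\blacklozenge$. It follows that every move occurring in $T^\blacklozenge$ has a hopeful occurrence there. Such an occurrence is not a dead end, so neither $\blacklozenge$ nor $\lozenge$ bans the move.

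*One-step strengthening.* Fix $\ell$. There are finitely many sequences of length at most $\ell+1$, so $T_n$ agrees with $T_\omega$ on them for some finite $n$. These sequences determine which moves with occurrences of length at most $\ell$ are banned. Hence $T_{\omega+1}$ agrees up to length $\ell$ with $T_{n+1}$, which contains $T_\omega$. Since $\ell$ was arbitrary, $T_{\omega+1}=T_\omega$. The trees $T_n$ are uniformly decidable by Lemma 5, so their intersection is $\Pi^0_1$.

*Hard look-ahead.* This bound is an instance of Gandy's theorem on $\Pi^0_1$ inductive definitions (see [16]), and we include the argument. Let $\kappa=\omega_1^{\mathrm{CK}}$. We use that $L_\kappa$ is admissible, so that it satisfies $\Sigma_1$-collection and $\Sigma_1$-recursion, and that subsets of $\omega$ which are $\Sigma_1$ over $L_\kappa$ are $\Pi^1_1$ [4]. As $T$ is decidable and $\blacksquare$ is an arithmetical operation, the map $\alpha\mapsto T_\alpha$ for $\alpha<\kappa$ is $\Sigma_1$ over $L_\kappa$. Hence $T_\kappa$ is $\Sigma^1_1$.

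Whether a sequence $\rho$ is successful in a tree depends only on the membership of $\rho$ and of its finitely many children. So, for a limit ordinal $\lambda$, the answer in $T_\lambda$ is the same as in $T_\beta$ for all sufficiently large $\beta<\lambda$.

Suppose that some non-empty $\tau\in T_\kappa$ is not hopeful in $T_\kappa$. For every $\alpha<\kappa$ and every extension $\rho$ of $\tau$, there is then a least $\beta$ with $\alpha<\beta<\kappa$ such that $\rho$ is not successful in $T_\beta$. Let $F(\alpha)$ be the supremum of these ordinals over all $\rho$. By admissibility, $F(\alpha)<\kappa$, and also $\lambda:=\sup_nF^n(0)<\kappa$.

Each $\rho$ fails to be successful at cofinally many stages below $\lambda$, and therefore at stage $\lambda$. So $\tau$ is not hopeful in $T_\lambda$, and $\tau\notin T_{\lambda+1}$. This contradiction shows that $\blacksquare$ bans nothing in $T_\kappa$.

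### 4.2 A Plan for a Register Machine

A *machine* has finitely many states and registers $r_1,\dots,r_k\in\mathbb N$, where $k\geq1$. There are three kinds of states $q$.

- At a *halting* state there is no next step.
- At an *ordinary* state, the set $Z=\{i\mid r_i=0\}$ determines the next state $q'$ and a vector $\Delta\in\{-1,0,1\}^k$ that is added to the registers. At most one entry of $\Delta$ is non-zero, and $\Delta_i\ge0$ for $i\in Z$.
- At a *guessing* state the machine moves to a fixed state $q'$ and adds an arbitrary natural number to $r_k$. Here we put $\Delta=0$.

We may assume that always $q'\neq q$. Machines without guessing compute all computable functions [13]. The *rank* of a configuration $C$ is $\infty$ if some infinite run starts in $C$. Otherwise it is the ordinal $\operatorname{rk}(C)=\sup\{\operatorname{rk}(C')+1\mid C'\text{ a successor of }C\}$. We regard $\infty$ as larger than all ordinals.

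We turn a machine into a plan with trivial $\Gamma$. Every state $q$ is a worker, called a *player*, and has a bell $b_q$. After the opening, the conductor chooses a state $q$ and a set $Z\subseteq\{1,\dots,k\}$ and follows the *script*
$$\text{pause}_0;\ \text{block}_0;\ \text{pause}_1;\ \text{block}_1;\ \dots;\ \text{pause}_k;\ \text{block}_k.$$
Each pause of each script has its own bell. In $\text{pause}_0$ the conductor calls this bell any number $s\ge1$ of times. For $i\geq1$, he calls the bell of $\text{pause}_i$ any number $r_i\ge1$ of times if $i\notin Z$, and $r_i=0$ times if $i\in Z$. This selects a configuration $C=(q,r_1,\dots,r_k)$.

If $q$ is not halting, put $\delta_i=1+\Delta_1+\dots+\Delta_i\in\{0,1,2\}$ and define
$$\begin{aligned}
\text{block}_i&=\text{fetch};\ cq;\ \text{wait }1+\delta_i;\ cq';\ \text{wait }2-\delta_i\qquad(i<k),\\
\text{block}_k&=\text{fetch};\ cq;\ qb_q;\ \text{wait }\delta_k;\ cq';\ q'b_{q'}.
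\end{aligned}$$
If $q$ is guessing, the single waiting call in $\text{block}_k$ may be repeated any number $x\geq0$ of further times. The completed script is accepted.

If $q$ is halting, then $\text{block}_i$ is "fetch; $cq$; wait $4$" for $i<k$, and $\text{block}_k$ is "fetch; $cq$; $qb_q$". The completed script is not accepted.

This is a plan. Its first bell identifies a script. Every call in a script changes the graph, except for repetitions of a call to a bell. So the graph determines the position in the script, which gives (P2). The conductor misses only the calls made by players, and each of these is the only call permitted at its position. Hence his view determines the whole sequence. We refer to the calls $cq$ and $cq'$ in the blocks as *markers*. A player may call exactly when her view ends with her $(k+1)$-st marker, and she may then call only her bell. This gives (P3) and (P4).

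Let $T$ be the tree that Lemma 9 produces from this plan.

**Lemma 11.** *Every move of $c$ has just one occurrence in $T$. The moves of the players can be indexed as $m(C,s)$, one for each configuration $C$ and each $s\ge1$, so that the following hold.*

1. *The move $m(C,s)$ has exactly one occurrence in which it is the first move of a player. We call this occurrence the* question *$\gamma(C,s)$. Its other occurrences are accepted sequences, which we call* replies.
2. *If the state of $C$ is halting, then $\gamma(C,s)$ is a dead end. Otherwise the replies extending $\gamma(C,s)$ are occurrences of the moves $m(C',s+3)$, one for each successor $C'$ of $C$.*

*Proof.* The claim about $c$ holds because his view determines the sequence.

At a marker in $\text{block}_i$, the conductor holds the secrets of himself, $w$, the workers and $f_0,\dots,f_{i+1}$, whatever the script. So the view of a player who is about to call carries exactly the times of her markers. For $q$ these times satisfy
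$$t_0=\text{const}+s,\qquad t_i-t_{i-1}=6+r_i.$$
Let $m(C,s)$ be her move with this view. The pair $(C,s)$ determines the script and the lengths of the pauses, so the question is unique.

The markers of $q'$ come at the times $t_i'=t_i+2+\delta_i$, with $x$ added to $t_k'$ if $q$ is guessing. Thus $t_0'=t_0+3$ and $t'_i-t'_{i-1}=6+r_i+\Delta_i$, again with $x$ added for $i=k$. These are the times that belong to $(C',s+3)$. ∎

### 4.3 Lower Bounds

**Lemma 12.** *Hard look-ahead bans $m(C,s)$ in the step from $T_\alpha$ to $T_{\alpha+1}$ iff $\operatorname{rk}(C)=\alpha$. The question $\gamma(C,s)$ belongs to the fixpoint iff $\operatorname{rk}(C)=\infty$.*

*Proof.* By Lemma 9(2), the successful sequences of any stage are the successful sequences of $T$ that are still present. Assume the first claim for all ordinals below $\alpha$.

Let $\rho$ be a successful sequence of $T$ whose question belongs to $C$ and whose reply belongs to $C'$. For $\beta\le\alpha$ we have
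$$\rho\in T_\beta\iff\operatorname{rk}(C')\ge\beta.\tag{$**$}$$
Indeed, as long as $\rho$ is present, all its prefixes are hopeful. Since moves of $c$ have single occurrences, none of his moves in $\rho$ is then banned. So $\rho$ disappears exactly when one of its two player moves is first banned, and $\operatorname{rk}(C)\ge\operatorname{rk}(C')$.

Now consider any move $m(C,s)$.

- If $\operatorname{rk}(C)<\alpha$, it no longer occurs in $T_\alpha$.
- If $\operatorname{rk}(C)>\alpha$, then $C$ has a successor of rank at least $\alpha$. By $(**)$ the question is hopeful in $T_\alpha$. Also by $(**)$, so is every reply that is an occurrence of $m(C,s)$. The move is not banned.
- If $\operatorname{rk}(C)=\alpha$, then for each $\beta<\alpha$ some successor has rank at least $\beta$. So the question is hopeful in $T_\beta$, and none of its moves is banned at that stage. It therefore belongs to $T_\alpha$. By $(**)$ it is not hopeful there, and the move is banned.

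This completes the induction. The second claim follows from the first and $(**)$. ∎

**Example 13.** Take a machine that guesses a number, counts down to zero and halts. Its initial configuration $C$ has rank $\omega$. The question $\gamma(C,1)$ survives every finite round of hard look-ahead, because a sufficiently large guess still leads to success. In the limit all guesses have been ruled out, and one more round removes the question. So $P^{\blacksquare*}$ is not a fixpoint.

**Lemma 14.** *Suppose that the machine has no guessing states. Apply either $\square$ to $T$, or $\lozenge$ to the tree obtained from the same plan with no sequence accepted. In both cases $\gamma(C,s)$ survives all finite stages iff the run from $C$ is infinite.*

*Proof.* Lemma 11 also describes the second tree, except that all replies are now dead ends. Call a configuration *divergent* if its run is infinite. Successors and predecessors of divergent configurations are divergent.

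Let $W$ be the set of prefixes of those terminal sequences that pass through the question of a divergent configuration. We show that if $W$ is contained in one stage, then no move occurring in $W$ is banned at that stage. In the first tree, no member of $W$ is a dead end, and all occurrences of these moves lie in $W$. In the second tree, the only dead ends in $W$ are replies. The move of such a reply also has its question in $W$, and that is not a dead end. So in both cases $W$ survives.

If the run from $C$ is finite, we show by induction on its length that $m(C,s)$ is banned at a finite stage. Suppose it is not. Then $\gamma(C,s)$ is present at all finite stages, because its non-empty proper prefixes are the single occurrences of moves of $c$, and are not terminal while it is present.

If the state of $C$ is halting, the question is a dead end from the start. Otherwise its unique reply is removed at a finite stage, by the induction hypothesis. The finitely many calls of $c$ between question and reply are then removed in turn, and the question becomes a dead end. At that point $\square$ bans $m(C,s)$. So does $\lozenge$ in the second tree, where all other occurrences are dead ends as well. This is a contradiction. ∎

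*Proof of the lower bounds in Theorem 10.* For (2), take a machine without guessing whose set of divergent configurations is $\Pi^0_1$-complete. By Lemma 14 the fixpoint is $\Pi^0_1$-hard. Every finite stage is decidable, so the closure ordinal is $\omega$.

For (3), we use a classical fact [17]. There is a uniformly decidable family of trees $B_e\subseteq\mathbb N^{<\omega}$ such that $\{e\mid B_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete, and the ranks of the well-founded $B_e$ are cofinal in $\omega_1^{\mathrm{CK}}$.

Take a machine that stores $e$ and the code of a finite sequence, initially empty. It repeatedly checks whether the sequence is in $B_e$, halts if not, and otherwise appends a guessed number. Its initial configuration $C_e$ has rank $\infty$ iff $B_e$ has an infinite branch. Otherwise its rank is at least that of $B_e$. By Lemma 12, the closure ordinal is at least $\omega_1^{\mathrm{CK}}$, and $e\mapsto\gamma(C_e,1)$ shows that the fixpoint is $\Sigma^1_1$-hard. ∎

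Together with Lemma 5, this shows that the limits cannot in general be written in the protocol language, even up to equivalence.

**Corollary 15.** *For both hard and soft uniform backward induction, there is a propositional protocol whose limit is not given by any syntactic protocol.*

## 5 An Undecidability Result on Strengthening

We now turn from particular procedures to arbitrary strengthenings.

**Theorem 16.** *Given a syntactic protocol $P$ and an initial graph $G$, consider the following questions.*

- **(C)** *Does $P$ have a strengthening that is correct on $G$?*
- **(S)** *Does $P$ have a strengthening that is strongly successful on $G$?*

*Both are decidable for graphs without non-trivial automorphisms. In general, (C) is $\Sigma^0_1$-complete and (S) is $\Pi^0_1$-complete. Hardness holds already when $P$ is propositional and weakly successful on $G$, and the only non-trivial automorphism of $G$ exchanges two agents. Question (C) remains $\Sigma^0_1$-complete if the strengthening is required to be syntactic.*

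### 5.1 A Plan for a Tiling System

A *tiling system* consists of a finite non-empty set $\Theta$ of tiles, relations $E_h,E_v\subseteq\Theta^2$, and four subsets of *left*, *right*, *bottom* and *top* tiles. Let $1\le R,M\le\infty$. A *tiling of size $(R,M)$* assigns a tile $\theta(n,j)$ to all natural numbers $n\le R$ and $j\le M$. Wherever they are defined, the pairs $(\theta(n,j),\theta(n,j+1))$ must be in $E_h$, and the pairs $(\theta(n,j),\theta(n+1,j))$ in $E_v$. The tiles with $j=0$, $j=M$, $n=0$ and $n=R$ must be left, right, bottom and top tiles, respectively.

The existence of a tiling of some finite size is $\Sigma^0_1$-complete, by the usual encoding of Turing machine configurations as rows [10]. The existence of a tiling of size $(\infty,\infty)$ is $\Pi^0_1$-complete [5].

By using marked copies of tiles in the last column, we may assume that a right tile has no $E_h$-successor, and that $E_v$ never relates a right tile and a non-right tile in either order.

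We turn a tiling system into a plan in which $\Gamma$ exchanges two *twins* $g,g'$. The workers are four *choosers* $d_1,\dots,d_4$, two *tilers* $p,p'$, the participants of two races, and bells. The agents not called in the opening are the twins, *helpers* $e_1,\dots,e_4$, the fresh agents $f_1,f_2$, and agents $p_z,p'_z$ for each tile $z$. Tiler $p$ *answers* $z$ by calling $p_z$, and $p'$ does so by calling $p'_z$.

**The lottery.** After the opening, for $i=1,\dots,4$ in turn, $d_i$ calls $e_i$ and then one of the twins. Then $c$ calls both twins, in either order. The choices split the choosers into two unordered groups, one of which may be empty. There are eight such splits. We fix a map from them onto the seven *modes* defined below.

**Races.** Each race has its own *idler* $u$, who has a bell, and its own *runners* $v,v'$. It is held with one of three *casts*: $\{u\}$, $\{v,v'\}$, or the *full* cast $\{u,v,v'\}$. For each of $u,v,v'$ in turn, the conductor *invites* her by a call if she is in the cast, and waits $1$ otherwise. Then he fetches, and the race starts. The members of the cast have the following options.

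- A runner may call $c$ if she has not yet done so.
- As long as nobody has called $c$ in this race, the idler may *idle* by calling her bell, or *quit* by calling $c$.

With cast $\{u\}$ the race ends when $u$ quits. Otherwise it ends when both runners have called. Its *value* is the number of calls made by $u$, and it is *final* if $u$ has quit. A race with full cast and value $n$ lasts $n+2$ calls.

**Modes.** There are three *test modes* $(\mu,\nu)\in\{(0,0),(0,1),(1,0)\}$. In these, both races have full cast, and the lottery is followed by
$$\begin{aligned}
&\text{race }1;\ \ cp;\ \text{wait }\mu;\ cp';\ \text{wait }1-\mu;\\
&\text{race }2;\ \ cp;\ p\text{ answers};\ \text{wait }\mu+\nu;\ cp';\ p'\text{ answers};\ \ cp;\ cp'.
\end{aligned}$$
All answers are permitted. Let $n,j$ be the values of the races and $z,z'$ the answers. The sequence is accepted under the following conditions.

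| Mode | Condition |
|---|---|
| $(0,0)$ | $z=z'$, and $z$ is a bottom tile if $n=0$, a left tile if $j=0$, a top tile if race 1 is final, and a right tile if race 2 is final |
| $(0,1)$ | race 2 is final, or $(z,z')\in E_h$ |
| $(1,0)$ | race 1 is final, or $(z,z')\in E_v$ |

There are also four *control modes*, one for each race and each of the two smaller casts. A control mode follows mode $(0,0)$ up to that race, holds the race with that cast, and accepts when it ends.

**Lemma 17.** *This is a plan. In test mode $(\mu,\nu)$ with values $n,j$, the view of $p$ when she is to answer carries exactly the cell $(n,j)$, and that of $p'$ carries exactly the cell $(n+\mu,j+\nu)$.*

*Proof.* Condition (P1) holds because the split is unordered.

For (P2), we check that the graph shows which of the calls in the description have been made, apart from the number of repetitions of idling. The secrets of $c$ show the progress of the opening, his fetches, his calls to the twins and his last two calls. The secrets of a chooser show her calls, including her choice of twin. A bell has been called after the opening, or a participant invited, iff she knows $f_0$. A participant in race $i$ has called $c$ iff she knows $f_i$. A tiler has received the first call after race $i$ iff she knows $f_i$. An answer has been given iff the corresponding agent $p_z$ or $p'_z$ knows a second secret. These data determine the permitted calls and acceptance. In particular, a value is $0$ iff the idler has neither idled nor quit.

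For (P3), the conductor learns the split from the helpers' secrets held by the twins. In a race he takes part in all calls except the idle ones. He learns the answers in his last two calls. The choosers follow the clock. A runner may call iff she has been invited, the race has started, and she has not yet called. An idler may call iff she has been invited, the race has started, and all calls since the start were her own idle calls. Each participant knows the start, as it comes a fixed time after her invitation. A tiler may answer iff her view ends with the second call from $c$ after the opening.

At an accepted sequence the lottery is over, all invited runners have called, and every invited idler has quit or been interrupted. Adding blanks makes none of the conditions above true. This is (P4).

Finally, at a given invitation, or at a given one of the first two calls to a tiler after the opening, the conductor holds the same secrets in all modes and sequences. So a tiler who is to answer has learned only the times of these two calls. For suitable constants $k_1,k_2$, these times are
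$$k_1+n,\quad k_2+n+j\qquad\text{for }p,$$
$$k_1+1+(n+\mu),\quad k_2+2+(n+\mu)+(j+\nu)\qquad\text{for }p'.\qquad∎$$

Let $P$ and $G$ be obtained from this plan by Lemma 9. The control modes make $P$ weakly successful on $G$.

### 5.2 Tilings and Strengthenings

**Lemma 18.** *If there is a tiling, then $P(G)$ has a strongly successful symmetric epistemic subtree. If the tiling is finite, so is the subtree.*

*Proof.* Let $\theta$ have size $(R,M)$. We restrict the idler of race 1 so that she may only idle until she has done so $R-1$ times, and may then only quit. If $R=\infty$ she never quits. We restrict the other idler in the same way, using $M$. A tiler must answer with the tile that $\theta$ puts on her cell, or with some fixed tile if the cell is outside the domain of $\theta$.

These restrictions depend only on the view of the caller and do not distinguish the twins. They create no new terminal sequences. With full cast, race 1 has a value $n\le R$ and is final iff $n=R$, and similarly for race 2. So all tests are passed, and there is no dead end. If $R$ and $M$ are finite, the lengths of the sequences are bounded. ∎

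**Lemma 19.** *If $P(G)$ has a strongly successful symmetric epistemic subtree $Q$, then there is a tiling. If $Q$ is finite, so is the tiling.*

*Proof.* We use two properties of $Q$ throughout.

- **(a)** Every main sequence in $Q$ has a child in $Q$. So $Q$ follows the plan wherever the plan leaves no choice, and every completed test in $Q$ is accepted.
- **(b)** A call that $Q$ permits at one sequence is permitted at every sequence of $Q$ on which the caller has the same view.

*Step 1: all modes occur.* Let $\sigma\in Q$ end just before $d_i$ chooses a twin. By (a), some choice is permitted, say $d_ig$. Let $J$ exchange the twins. Then $J(\sigma);d_ig'\in Q$ by symmetry. Agent $d_i$ has the same view on $\sigma$ and $J(\sigma)$, so $\sigma;d_ig'\in Q$ by (b). Hence all splits, and all modes, occur in $Q$.

*Step 2: races cannot be controlled.* Fix one of the two races and a length $\ell$. Suppose that, for each cast, $Q$ contains a sequence of length $\ell$ that ends at the start of this race with that cast. We claim that there is $1\le K\le\infty$ with the following property. For every such sequence $\sigma\in Q$ with full cast and every natural number $n\le K$, some extension of $\sigma$ in $Q$ completes the race with value $n$, where the race is final iff $n=K$.

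An invited participant has the same view on all these sequences. Let $\sigma_0$ be one with cast $\{u\}$. Let $K-1$ be the least $t$ such that $\sigma_0;\text{idle}^t;\text{quit}\in Q$, and let $K=\infty$ if there is none. By (a), $\sigma_0;\text{idle}^t\in Q$ for all $t<K$. By (b), also
$$\sigma;\text{idle}^t\in Q\quad\text{for all }t<K.$$
If $K$ is finite, then moreover $\sigma;\text{idle}^{K-1};\text{quit}\in Q$. By (a), this extends to a final race of value $K$.

Call a runner *ready at $t$* if $Q$ permits her to call at some sequence on which her view is her view at the start, followed by $t$ blanks. By (a), applied to the cast $\{v,v'\}$, some runner is ready at $0$. Suppose that $t<K$ and that, say, $v$ is ready at $t$. Then $\sigma;\text{idle}^t;vc\in Q$ by (b). The only call that can follow is $v'c$, so $Q$ permits it by (a). This completes a non-final race of value $t$, and it shows that $v'$ is ready at $t+1$. The claim follows by induction.

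*Step 3: reading off a tiling.* By Step 1, we can apply Step 2 to race 1. Let $R$ be the resulting bound. For each natural number $n\le R$, the value $n$ occurs in all five modes in which race 1 has full cast. The resulting sequences reach the start of race 2 at a length that depends only on $n$, and all three casts occur among them. So Step 2 applies again and gives a bound $M_n$. Let
$$D=\{(n,j)\in\mathbb N^2\mid n\le R,\ j\le M_n\}.$$
For each $(n,j)\in D$ and each test mode, $Q$ contains a sequence with these values in which race 1 is final iff $n=R$, and race 2 is final iff $j=M_n$.

In mode $(0,0)$, extend such a sequence within $Q$ to a completed test. By (a), both tilers give the same answer, which we call $\theta(n,j)$, and this tile meets the four border conditions. By (b) and Lemma 17, $Q$ permits either tiler to answer $\theta(n,j)$ whenever her cell is $(n,j)$.

We can therefore choose these answers in the other two test modes. By (a), we obtain $(\theta(n,j),\theta(n,j+1))\in E_h$ whenever $j<M_n$, and $(\theta(n,j),\theta(n+1,j))\in E_v$ whenever both cells are in $D$.

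Right tiles have no $E_h$-successor, so $\theta(n,j)$ is a right tile iff $j=M_n$. If $M_n\ne M_{n+1}$ for some $n<R$, then in column $\min(M_n,M_{n+1})$ the relation $E_v$ would relate a right tile and a non-right tile. Hence all $M_n$ are equal, and $\theta$ is a tiling. Since $Q$ contains a sequence longer than $n+j$ for each $(n,j)\in D$, the tiling is finite if $Q$ is. ∎

Next we show that the finite strengthenings can be written in the protocol language. The idea of counting calls by nested protocol-dependent knowledge is due to Smit and to van Ditmarsch, Gattinger and Smit [18, 9].

**Lemma 20.** *For a finite tiling, the subtree constructed in Lemma 18 is the tree on $G$ of a syntactic strengthening of $P$.*

*Proof.* For a syntactic protocol $P'$, the formula $\mathit{viol}(P'):=\bigwedge_aK_a^{P'}\bot$ holds exactly at the sequences outside the tree of $P'$. It is invariant under permutations of the agents.

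Define protocols by $\mathit{Cl}^0_{ab}:=\bot$ and $\mathit{Cl}^{\ell+1}_{ab}:=\neg\mathit{viol}(\mathit{Cl}^\ell)$. By induction, $\mathit{Cl}^\ell$ is symmetric and epistemic, and it allows exactly the possible sequences of length at most $\ell$. So for each $\ell$ there is an invariant formula $\mathit{len}_\ell$ saying that exactly $\ell$ calls have been made.

Let $a'b'$ be a call that involves no twin, and let $\psi$ be an invariant formula. To *guard* $a'b'$ by $\psi$, we add $\psi$ as a conjunct to every disjunct, in the proof of Lemma 9, that comes from a main sequence $\sigma;a'b'$. The conditions remain symmetric. Isomorphisms between graphs of main sequences lie in $\Gamma$ and fix $a'b'$. So the effect on $G$ is just that $a'b'$ now requires $\psi$ in the main part.

For a worker $b$, let $P^{b,\ell}$ result from guarding $cb$ by $\neg\mathit{len}_\ell$. This protocol is epistemic, since $c$ knows the time. On main sequences of $P(G)$, the invariant formula $\mathit{viol}(P^{b,\ell})$ says that call number $\ell+1$ was $cb$.

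The restrictions in Lemma 18 depend only on the current time and on the times at which $c$ called the idler or tiler concerned. Only finitely many combinations of these times occur in the finite subtree. We can thus impose the restrictions by guards that are Boolean combinations of the formulas $\mathit{len}_\ell$ and $\mathit{viol}(P^{b,\ell})$. The new conditions are symmetric and imply those of $P$. They define the required tree on $G$, its copies on isomorphic graphs, and $\{\epsilon\}$ elsewhere. As in Lemma 9, they are therefore epistemic. ∎

*Proof of Theorem 16.* A tree with a single branch is epistemic, and it is symmetric if $G$ has no non-trivial automorphism. For such $G$, the answer to (C) is therefore positive iff some sequence of $P(G)$ makes everybody an expert. By König's lemma, the answer to (S) is positive iff this is the case or $P(G)$ is infinite. Both are decidable by Lemma 5.

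In general, (C) is $\Sigma^0_1$, because we can enumerate and check finite subtrees. By Lemma 5 we can also enumerate and check syntactic strengthenings. By König's lemma, (S) has a positive answer iff for every $\ell$ there is a symmetric epistemic subtree of depth at most $\ell$ with no dead end shorter than $\ell$. So (S) is $\Pi^0_1$.

Lemmas 18–20 reduce the existence of a finite tiling to both versions of (C). For (S), take tiling systems without top tiles and right tiles. Their tilings can only have size $(\infty,\infty)$, and Lemmas 18 and 19 give the reduction. ∎

### 5.3 No Computable Procedure is Complete

**Corollary 21.**

1. *No algorithm, given a propositional $P$ and a graph $G$, always returns a syntactic strengthening of $P$ that is correct on $G$ whenever some syntactic strengthening is.*
2. *There is no computable function $F$ such that every propositional protocol for $n$ agents with a correct strengthening on a graph $G$ has one whose sequences on $G$ have at most $F(n)$ calls.*

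*Proof.* In the first case we could decide the syntactic version of (C) by applying Lemma 5 to the output. In the second case we could decide (C) for propositional protocols by searching all subtrees of depth at most $F(n)$. ∎

For the protocols in (2), a central scheduler needs at most $n(n-1)$ permitted calls to make everybody an expert. A call in which no secret is learned leaves the graph unchanged, so under a propositional protocol it can be omitted. It is the demand for a symmetric and epistemic solution that has no computable cost bound.

## 6 Conclusions, Comparison, and Further Research

**Conclusions.** With a global clock and a commonly known initial graph, the correctness of a syntactic gossip protocol is decidable, but the existence of a correct strengthening is not. One pair of interchangeable agents is enough for undecidability, and some symmetry is necessary. Iterating soft look-ahead achieves nothing after the first round. The other three procedures can have undecidable fixpoints, and hard look-ahead can run through all computable ordinals.

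**Comparison.** The closest work is [8]. Its impossibility theorem gives one graph on which $\mathit{LNS}$ cannot be repaired. Theorem 16 shows that, once the protocol may vary, no algorithm recognizes the cases in which repair is impossible. Step 1 of Lemma 19 uses the same combination of symmetry and ignorance as the analysis of the diamond and candy graphs in [8].

Earlier algorithmic results on epistemic gossip protocols are largely positive. Apt and Wojtczak [2] decide partial correctness and termination in an asynchronous model with unnested knowledge, where all computations of a terminating protocol are shorter than $n^4$ [3]. Van Ditmarsch, Gattinger and Smit [9] give complete and decidable logics of protocol-dependent knowledge. These results concern given protocols and formulas, whereas Theorem 16 quantifies over protocols.

The undecidability of distributed synthesis goes back to Peterson and Reif [14] and to Pnueli and Rosner [15]. Checking a tiling or a computation by giving related inputs to two players is a known technique; see Janin [11] and Berwanger and van den Bogaard [6]. Both of our constructions use this idea. In those games an environment supplies inputs of unbounded length. In gossip there is no such environment, and the state changes only boundedly often. The new ingredient is the race, which forces unboundedly many choices on a strengthening out of a single symmetry.

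It is also known that iterated elimination of strategies can take transfinitely many rounds in infinite games; see [1]. Theorem 10 shows that this happens for a finite gossip graph with propositional call conditions, and it gives the exact bound.

**Further Research.** In $\mathit{LNS}$ the call condition mentions only what the caller herself holds. We do not know whether Theorem 16 and the lower bound for hard look-ahead extend to symmetric protocols of this kind. We also do not know the least number of agents for which the closure ordinal $\omega_1^{\mathrm{CK}}$ occurs. Finally, all our constructions store information in the times of calls, so they say nothing about strengthening without a global clock.
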